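# Iterated Rayleigh–Ritz PCA: exact measurement thresholds and the disappearance of the BBP transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the spiked covariance model with dimension $p$ and signal strength $\beta$, principal component analysis (PCA) needs $p^2/\beta^2$ scalar measurements before its output is correlated with the signal. This is the Baik–Ben Arous–Péché (BBP) threshold. We show that adaptive linear measurements remove it, with no assumption on the signal direction. For every $\beta>0$ and every number $R$ of adaptive rounds we determine the exact threshold $c_R^*p^2/\beta^2$. It satisfies $c_1^*=1$ and $c_R^*\sim 1/(4R(1+\beta)^2)$, and it is attained by repeatedly projecting fresh samples onto a leading sample eigenspace. With unlimited rounds, the best squared correlation from $cp^2/\beta^2$ measurements is $\exp(-\Theta(1/c))$ for small $c$, and detecting the signal takes $\Theta(p^2/\log p)$ measurements. In contrast, adaptive sampling of coordinates has exactly the BBP threshold, however many rounds it uses.

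## 1. Introduction

The spiked covariance model [13] is the standard setting for studying PCA in high dimension. With one signal and unit noise level, the samples are

$$x_t=\sqrt\beta\,g_tu+\eta_t\in\mathbb R^p,\qquad t=1,2,\dots,\tag{1.1}$$

where $u$ is an unknown unit vector and the $g_t\sim\mathcal N(0,1)$ and $\eta_t\sim\mathcal N(0,I_p)$ are independent. We take $\beta>0$ fixed and known, and let $p\to\infty$.

The leading eigenvector of the sample covariance matrix of $n$ samples is correlated with $u$ only when $n/p$ exceeds $1/\beta^2$ [4, 7, 21]. Counted in scalar measurements, this threshold is $np=p^2/\beta^2$. Methods that beat it usually rely on structure in $u$, such as sparsity.

Haas, Meier, Nakatsukasa and Park [11] observed that an enlarged sample eigenspace can contain a signal well before a single eigenvector finds it. They proposed two ways of spending further measurements on such a subspace. Rayleigh–Ritz PCA (RR-PCA) projects new samples onto it, and SuperPCA reads selected coordinates of the new samples. They remark that RR-PCA would save measurements if the projections could be measured directly, but do not pursue that model. They study the division of the budget between the two stages numerically.

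This raises a basic question. Can subspace refinement find a signal with a budget at which PCA finds nothing, and what is the smallest budget at which any method can? We answer it for both kinds of measurement.

### 1.1. A motivating example

Let $\beta=1$, so that PCA needs $p^2$ measurements. Spend only $\theta^2p^2$ of them, with $\theta<1$. Every sample eigenvector is then asymptotically orthogonal to $u$. However, for small $\varepsilon$, the leading $\varepsilon p$ eigenvectors together capture a fraction close to $2\varepsilon/(1-\theta)^2$ of $\|u\|^2$. A random subspace of that dimension captures only $\varepsilon$.

Now measure fresh samples inside this subspace. The reduced problem crosses its own BBP threshold after about $(1-\theta)^4p^2/4$ measurements. At $\theta\approx0.229$ the two rounds cost $0.141p^2$ in total, a seventh of the cost of PCA. A third round lowers the cost to about $0.057p^2$. We prove that both constants are optimal.

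### 1.2. Contributions

We obtain the following results.

- We find the exact threshold for $R$ rounds of linear measurements, together with the optimal division of the budget (Theorem 3.1).
- We show that the transition disappears when the number of rounds is unlimited, with matching orders for the exponent of the correlation and for the cost of detection (Theorem 3.2).
- We prove that adaptive coordinate sampling, which includes SuperPCA, cannot lower the BBP threshold for a generic signal (Theorem 3.3).

The positive results come from one polynomial-time algorithm (Section 4). The impossibility results place no limit on computation.

### 1.3. Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $\langle A,B\rangle=\operatorname{tr}(A^TB)$, and $\preceq$ for the semidefinite order. The compression of $A$ to a subspace $U$ is $A|_U$. A matrix on $U$ is inverted on $U$ and extended by zero when needed, and scalars stand for multiples of the identity. The letters $K$ and $\kappa$ denote large and small positive constants. They may change from line to line and depend on fixed parameters such as $\beta$, but not on $p$ or on the strategy.

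## 2. Review of related work

### 2.1. Fully observed samples

The transition is described in [4] for eigenvalues and in [7, 21] for eigenvectors. Below it, no test detects a uniformly random spike consistently [20, 22]. Bloemendal, Knowles, Yau and Yin [8] found that non-outlier eigenvectors are nevertheless biased towards a subcritical spike, and Noiry [19] computed the limiting spectral measure in the spike direction. Lemma 4.1 is a form of this known bias. What is new here is that it can be compounded over rounds, and that doing so is optimal.

### 2.2. Adaptive and compressive measurements

Distilled sensing [12] repeatedly discards about half of the coordinates of a sparse mean vector; see also [1, 16]. Our algorithm discards eigenvectors instead and needs no sparsity. Castro, Lugosi and Savalle [9] study sparse correlations under adaptive coordinate sampling, and we use their notion of budget.

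For unstructured covariance matrices, random projections are analyzed in [2]. The closest adaptive result is due to Saad-Falcon, Ancelin and Romberg [23]. With two measurements per sample they obtain the optimal error of order $p^2/t$ after $t$ samples, following a warm-up of order $p^2\log p$. Their bounds concern accurate estimation and do not locate the onset of correlation.

Thresholds under a fixed inhomogeneous noise profile are studied in [6]. The lower bounds in [14, 24] concern adaptive queries to a single matrix, whereas we draw a fresh sample at each step.

### 2.3. Tools

Our lower bounds compare the posterior with a recursively updated Gaussian, as in assumed-density filtering. Revealing a few coordinates to regularize a posterior is known as pinning [18], and controlling a covariance process by trace potentials is familiar from stochastic localization [10]. The shifted process in Section 6.5 is inspired by the barrier method [5] and by Lehner's formula for spectral edges [15].

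## 3. Main theoretical results

At step $t$, a *strategy* chooses an orthogonal projector $P_t$ of rank $r_t$ and observes $y_t=P_tx_t$. The choice may depend on $y_1,\dots,y_{t-1}$ and on independent randomness. This covers any $r_t$ linear measurements of $x_t$. The strategy has *budget* $c$ if on every run

$$\sum_t r_t\le c\,p^2/\beta^2 .$$

It has $R$ *rounds* if its steps form $R$ consecutive blocks and all projectors of a block are chosen when that block begins. Projectors within a block need not be equal or commute, and the cost of a block may depend on earlier blocks.

The strategy outputs a unit vector $\hat u$. The optimal overlap at budget $c$ is

$$\operatorname{ov}_p(c)=\sup_{\text{strategies}}\ \inf_{\|u\|=1}\mathbb E\,(u^T\hat u)^2 ,$$

and $\operatorname{ov}_{p,R}(c)$ is the same quantity for strategies with $R$ rounds. All impossibility statements below hold already for uniformly random $u$.

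### 3.1. A fixed number of rounds

For $\theta_1,\theta_2,\dots\in[0,1]$, put $w_0=1$ and $w_j=(1+\beta)^{-1}\prod_{i\le j}(1-\theta_i)^2$ for $j\ge1$. Define

$$c_R^*=\min\Big\{\sum_{j=1}^R\theta_j^2w_{j-1}^2:\ \theta_1,\dots,\theta_{R-1}\in[0,1],\ \theta_R=1\Big\}.\tag{3.1}$$

**Theorem 3.1 (Exact threshold).** *Fix $\beta>0$, $R\ge1$ and $c>0$. If $c<c_R^*$, then $\operatorname{ov}_{p,R}(c)\to0$. If $c>c_R^*$, then $\liminf_p\operatorname{ov}_{p,R}(c)>0$, and Algorithm 4.1 attains a positive overlap with probability tending to one.*

The summands of (3.1) at the minimizer are the optimal budgets of the rounds. The case $R=1$ says that no nonadaptive design improves on the threshold of PCA.

**Remark 3.1.** Let $F(z)=\min_{0\le\theta\le1}\{\theta^2+(1-\theta)^4z\}$, $z_1=1$ and $z_{j+1}=F(z_j)$. Then $c_R^*=F(z_{R-1}/(1+\beta)^2)$ for $R\ge2$. We have $F(z)<z$ for $z>0$, and $F(z)=z-4z^2+O(z^3)$ near zero. Hence $1/z_{j+1}-1/z_j\to4$, and

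$$c_R^*\sim\frac1{4R(1+\beta)^2}\qquad(R\to\infty).$$

### 3.2. An unlimited number of rounds

**Theorem 3.2 (No phase transition).** *For every $\beta>0$ there are constants $\kappa,K,c_0>0$ such that the following hold.*

*(a) For all large $p$ and all $c\in[K/\log p,\ c_0]$,*

$$e^{-K/c}\le\operatorname{ov}_p(c)\le e^{-\kappa/c}.$$

*(b) With budget $c=K/\log p$, one can test pure noise against (1.1) with error probabilities tending to zero, uniformly in $u$. With budget $c\le\kappa/\log p$ and uniformly random $u$, the total variation distance between the two laws of the observations tends to zero for every strategy.*

*The positive statements are achieved by Algorithm 4.1 with $O(1/c)$ rounds.*

Thus overlap $\varepsilon$ costs $\Theta(p^2/\log(1/\varepsilon))$ measurements, for $\varepsilon$ between a small negative power of $p$ and a small constant.

### 3.3. Coordinate sampling

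**Theorem 3.3.** *Let $\mathcal A_p$ be a deterministic linear space of symmetric $p\times p$ matrices with $\dim\mathcal A_p=o(p^2)$. Fix $c<1$ and let $u$ be uniformly random. Every strategy with budget $c$ and all $P_t\in\mathcal A_p$ satisfies $\mathbb E(u^T\hat u)^2\to0$, whatever its number of rounds.*

Coordinate sampling is the case of diagonal matrices. Since PCA succeeds for $c>1$, its threshold is exactly $1$. The theorem also allows switching among $o(p)$ fixed orthonormal bases. It is consistent with the experiments in [11], where at moderate signal strength SuperPCA gains on nearly sparse signals but stagnates on less coherent ones.

## 4. Iterated RR-PCA

The algorithm repeats the RR-PCA step of [11], measuring only inside the current subspace.

> **Algorithm 4.1.** Inputs: dimensions $p\ge d_1\ge\dots\ge d_R\ge d_{R+1}=1$ and sample sizes $n_1,\dots,n_R$.
>
> 1. Draw a uniformly random $Q_1\in\mathbb R^{p\times d_1}$ with orthonormal columns.
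> 2. For $j=1,\dots,R$: measure $Q_j^Tx$ for $n_j$ fresh samples. Let $\hat U_j$ contain the $d_{j+1}$ leading eigenvectors of their sample covariance matrix, and set $Q_{j+1}=Q_j\hat U_j$.
> 3. Output $\hat u=Q_{R+1}$.

Call $e_j=(p/d_j)\|Q_j^Tu\|^2$ the *enrichment* of the $j$th subspace. Given $Q_j$, round $j$ is a spiked model in dimension $d_j$ with strength $\beta_j=\beta e_jd_j/p$. It is supercritical when $\theta_j=\beta_j\sqrt{n_j/d_j}$ exceeds one, and it costs

$$n_jd_j=(\theta_j/e_j)^2\,p^2/\beta^2.\tag{4.1}$$

Two lemmas describe the growth of the enrichment. In both, $\hat S$ is the sample covariance matrix of $n$ samples from $\mathcal N(0,I_d+\beta'uu^T)$, and $\hat u_1,\hat u_2,\dots$ are its eigenvectors in decreasing order of eigenvalue.

**Lemma 4.1 (Keeping the edge; cf. [8, 19]).** *Let $d/n\to\gamma\in(0,\infty)$ and $\theta=\beta'/\sqrt\gamma<1$. For small fixed $\varepsilon>0$, the quantity $\varepsilon^{-1}\sum_{i\le\varepsilon d}(u^T\hat u_i)^2$ converges in probability to a constant. This constant tends to $(1+\beta')/(1-\theta)^2$ as $\varepsilon\to0$.*

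**Lemma 4.2 (Keeping half).** *There are absolute constants $\kappa_0\in(0,1)$ and $K$ such that the following holds. If $d$ is even, $n\ge d$, $0<\theta\le1$ and $\beta'\ge\theta\sqrt{d/n}$, then with probability at least $1-K/(\theta^4d)$,*

$$\sum_{i\le d/2}(u^T\hat u_i)^2\ge\frac{1+\kappa_0\theta}2 .$$

The gain of a round is linear in $\theta$, while its cost (4.1) is quadratic. Many weak rounds are therefore cheaper than one strong round, which is why the threshold disappears.

## 5. Conclusion

For an unstructured signal, the BBP threshold depends on how the data are collected. It persists under all nonadaptive designs and under adaptive coordinate sampling. Measurements along learned subspaces lower it with every round, and iterated RR-PCA attains the best possible threshold. At small budgets the resulting overlap is small, and Theorem 3.2 shows that this is unavoidable.

We have not determined the sharp constants in Theorem 3.2. Several signals, and strategies that adapt within a single sample, are also left open.

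## 6. Proofs

### 6.1. Analysis of the algorithm

**Proof of Lemma 4.1.** Take $u$ to be the first basis vector. Let $G$ be the Cauchy transform of the Marchenko–Pastur law [17]. The Schur complement formula gives

$$1/[u^T(z-\hat S)^{-1}u]=z-(1+\beta')T(z),$$

where the law of $T(z)$ does not depend on $\beta'$. For $\beta'=0$, rotational invariance gives $u^T(z-\hat S)^{-1}u\to G(z)$ in probability. Hence the spectral measure of $\hat S$ at $u$ converges in probability to the measure with transform $G_{\beta'}$, where

$$1/G_{\beta'}(z)=(1+\beta')/G(z)-\beta'z .$$

Taking imaginary parts, its density relative to the Marchenko–Pastur law near the upper edge is $(1+\beta')/|1+\beta'-\beta'xG(x)|^2$. At $x=(1+\sqrt\gamma)^2$ we have $xG(x)=1+1/\sqrt\gamma$, so this ratio tends to $(1+\beta')/(1-\theta)^2$. There is no mass beyond the edge, because $xG(x)$ decreases there and $\theta<1$. The eigenvalue of index $\lfloor\varepsilon d\rfloor$ converges to the upper $\varepsilon$-quantile, and the claim follows. ∎

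**Proof of Theorem 3.1 for $c>c_R^*$.** Choose $\theta_1,\dots,\theta_{R-1}\in(0,1)$ and $\theta_R>1$ with $\sum_j\theta_j^2w_{j-1}^2<c$, and fix a small $\eta>0$. Start with $d_1=p$, so that $e_1=1$ and $\beta_1=\beta$.

Inductively, $e_j$ converges in probability to a constant. Choose $n_j$ from (4.1) using that limit. For $j<R$, take $d_{j+1}=\lfloor\varepsilon_jd_j\rfloor$ with $\varepsilon_j$ so small that Lemma 4.1 gives

$$\lim e_{j+1}\ge(1-\eta)\,\frac{1+\lim\beta_j}{(1-\theta_j)^2}\,\lim e_j .$$

The lemma applies because replacing $\beta_j$ by its limit changes $\hat S$ by $o(1)$ in norm.

Thus $\lim e_j\ge(1-\eta)^R/w_{j-1}$, and by (4.1) the budget is respected when $\eta$ is small. The last round is supercritical, so its leading eigenvector has a positive limiting overlap with $Q_R^Tu/\|Q_R^Tu\|$ [7, 21]. Since $\|Q_R^Tu\|$ also has a positive limit, the result follows. ∎

**Proof of Lemma 4.2.** We may assume that $d$ is large. Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\hat S$. We first show that, with probability at least $1-K/d$,

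$$\lambda_i-\lambda_{i+d/2}\ge\kappa\sqrt{d/n}\qquad\text{for all }i\le d/2.\tag{6.1}$$

If this fails, then by interlacing the matrix $\sqrt{n/d}\,(\hat S|_{u^\perp}-I)$ has $d/2$ eigenvalues in an interval of length $\kappa$. This is a standardized null Wishart matrix. Its possible limiting spectral laws are the standardized Marchenko–Pastur laws with ratio in $[0,1]$, where ratio zero means the semicircle law [3, 17]. They form a compact family of atomless laws on $[-2,3]$.

For small $\kappa$, there is therefore a fixed finite collection of intervals and half-lines such that each contains at most $d/4$ eigenvalues in expectation, and every interval of length $\kappa$ lies in one of them. Resampling one row of the data matrix changes each count by $O(1)$. The Efron–Stein and Chebyshev inequalities now give (6.1).

By rotational invariance we may take $u$ uniform. Its posterior density is then proportional to $\exp\big(\tfrac{n\beta'}{2(1+\beta')}u^T\hat Su\big)$. Write

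$$(u^T\hat u_i,\ u^T\hat u_{i+d/2})=\sqrt{t_i}\,(\cos\phi_i,\sin\phi_i).$$

Given the data and the $t_i$, the angles are independent, with densities proportional to $\exp(A_it_i\cos2\phi_i)$. On (6.1),

$$A_i=\frac{n\beta'(\lambda_i-\lambda_{i+d/2})}{4(1+\beta')}\ge\kappa\theta d .$$

Under the density proportional to $e^{z\cos2\phi}$, the variable $\cos2\phi$ has mean at least $\kappa\min(z,1)$ and variance at most $K/z^2$. The indices with $t_i\ge1/d$ carry at least half of $\sum_it_i=1$. Hence $\sum_it_i\cos2\phi_i$ has conditional mean at least $\kappa\theta$ and conditional variance at most $K/(\theta^2d)$. The captured mass equals $\frac12+\frac12\sum_it_i\cos2\phi_i$, so Chebyshev's inequality completes the proof. ∎

**Proof of the positive statements in Theorem 3.2.** Let $s$ lie between $K/\log p$ and a small constant. Let $d_1$ be the largest power of two not exceeding $sp/\beta$, and set

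$$d_{j+1}=d_j/2,\qquad n_j=\Big\lceil\frac{s^2p^2}{\beta^2d_j}\Big\rceil\ge d_j,\qquad \bar e_1=\tfrac12,\qquad\bar e_{j+1}=\bar e_j(1+\kappa_0s\bar e_j).$$

Let $R$ be the first index with $\bar e_R\ge s^{-1/2}$. Until then $1/\bar e_j$ decreases by at least $\kappa_0s/2$ per round. So $R\le K/s$, and $d_R\ge pe^{-K/s}\ge\sqrt p$.

We have $e_1\ge\bar e_1$ with probability $1-o(1)$. If $e_j\ge\bar e_j$ and $j<R$, Lemma 4.2 applies with $\theta=s\bar e_j$ and gives $e_{j+1}\ge\bar e_{j+1}$. These applications fail with total probability at most $K/(s^5\sqrt p)=o(1)$. The first $R-1$ rounds use budget at most $2s^2R\le Ks$.

In the last round, $\beta_R\ge b:=\beta s^{-1/2}d_R/p$, and $b\le1$. Use $\lceil K_1d_R/b^2\rceil$ samples in this round, which takes budget at most $2K_1s$. Let $\Sigma$ be the population covariance. For $n\ge d$, the standard bound $\|\hat S-\Sigma\|\le K\|\Sigma\|\sqrt{d/n}$ holds with probability at least $1-2e^{-d}$ [25, §4.7]. For large $K_1$ it gives $\|\hat S-\Sigma\|\le\beta_R/10$ under (1.1), and $\|\hat S-I\|\le b/10$ under pure noise.

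Comparing $\|\hat S\|$ with $1+b/2$ is therefore a consistent test. Under (1.1) we also get $(u^T\hat u)^2\ge0.8\|Q_R^Tu\|^2\ge e^{-K/s}$. Taking $s$ to be a small multiple of $c$ proves both claims. ∎

### 6.2. A Gaussian comparison for the posterior

We now turn to the impossibility results. Condition on the strategy's own randomness, and pad it with steps $P_t=0$ to a deterministic length $T=O(p^2)$. Such steps change nothing, so in one-step estimates we assume $r_t\ge1$. Put

$$\tau=\beta/p,\qquad\Delta_t=\tau^2r_t,\qquad\text{so that}\quad\sum_t\Delta_t\le c.$$

Fix $J\ge1$; we use $J=1$ except for detection. Draw $v\sim\mathcal N(0,I_p)$ conditioned on $|\rho-1|\le J/\sqrt p$, where $\rho=p/\|v\|^2$. Then $u=v/\|v\|$ is uniform, and $1/2\le\rho\le2$ for large $p$. Given $v$ and the past,

$$y_t\sim\mathcal N(0,S_t),\qquad S_t=P_t+\rho\tau P_tvv^TP_t,\qquad\|S_t\|\le1+\beta .$$

Let $\bar y_t=y_t\mathbf 1\{\|y_t\|^2\le2p\}$. Truncation changes expectations of polynomially bounded quantities by $O(e^{-\kappa p})$, which is negligible against $\Delta_t\ge\tau^2$. Given $v$ and the past, we also have, for symmetric $Q$,

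$$\mathbb E\,\bar y_t\bar y_t^T\preceq S_t,\qquad\operatorname{Var}(\bar y_t^TQ\bar y_t)\le K\|P_tQP_t\|_F^2.\tag{6.2}$$

For the analysis, an oracle occasionally discloses a linear functional $z^Tv$. The strategy ignores these disclosures. Let $\mathcal F_t$ contain the observations and disclosures up to the end of step $t$. Let $N$ be the number of disclosures so far, and $U$ the orthogonal complement of their directions. The posterior $\pi$ of $v$ has mean $m$, covariance $\Gamma$, and a density on $m+U$.

We maintain a positive definite matrix $M$ on $U$ and its inverse $C$, starting from $M=I_p$. Fix a constant $\ell_0\ge2$, and put $\ell_1=\ell_0+4\beta\ell_0^2$ and $L=\ell_1+1$. Each step has two parts.

*Update.* Dropping the index $t$, set

$$C^\circ=(M+\tau P|_U)^{-1},\qquad a=\sqrt\tau\,C^\circ\bar y,\qquad C^+=C^\circ+aa^T.$$

With $\hat b=\tau\bar y^TC^\circ\bar y$, the Sherman–Morrison and resolvent identities give

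$$M^+=M+\tau\Big(P-\frac{\bar y\bar y^T}{1+\hat b}\Big)\Big|_U,\qquad C-C^\circ=\tau C^\circ PC^\circ+\tau^2C^\circ PCPC^\circ.\tag{6.3}$$

*Disclosures.* If $\|C\|>L$, disclose $z^Tv$ for a leading unit eigenvector $z$ of $C$ (type I). Otherwise, if $\|\Gamma\|>16L$, do so for a leading unit eigenvector of $\Gamma$ (type II). In either case replace $U$ by $U\cap z^\perp$ and $M$ by its compression, which replaces $C$ by $C-Czz^TC/(z^TCz)$. Repeat until neither case applies. Let $D$ count the disclosures of type I.

At the end of each step, $\|C\|\le L$ and $\|\Gamma\|\le16L$. In particular,

$$\mathbb E(u^T\hat u)^2\le\frac2p\big(\mathbb E\|m_T\|^2+16L\big).\tag{6.4}$$

At all times $\|C\|\le L+2\beta L^2$. With $\varepsilon_0=1/(2L+4\beta L^2)$ we therefore have $M-\varepsilon_0\succeq M/2$. Define

$$\Psi=\mathrm{KL}\big(\pi\,\|\,\mathcal N(m,C)\big)+\frac{\varepsilon_0}2\|m\|^2,\qquad\Xi_t=\Psi_t+N_t+\sum_{s\le t}i_s .$$

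Here $i_t$ is the Kullback–Leibler divergence of the law of $y_t$ given $\mathcal F_{t-1}$ from $\mathcal N(0,\tilde S_t)$, where $\tilde S_t=P_t+\tau P_tm_{t-1}m_{t-1}^TP_t$. Note that $\Xi_0=O(1)$ and $N_t+\|m_t\|^2\le K\Xi_t$.

**Lemma 6.1.** *For every strategy,*

$$\mathbb E\big[\Xi_t-\Xi_{t-1}-2(D_t-D_{t-1})\mid\mathcal F_{t-1}\big]\le K\Delta_t(1+\|m_{t-1}\|^2).$$

**Proof.** Writing $\operatorname{ent}$ for the differential entropy of the posterior,

$$\Psi=-\operatorname{ent}+\tfrac{\dim U}2\log(2\pi)-\tfrac12\log\det M+\tfrac12\operatorname{tr}((M-\varepsilon_0)\Gamma)+\tfrac{\varepsilon_0}2\mathbb E_\pi\|v\|^2.\tag{6.5}$$

The last term is a martingale. Put $\xi=v-m\in U$.

*One disclosure.* Let $\gamma=z^T\Gamma z/z^TCz$ and $A=M-\varepsilon_0$. The expected loss of entropy is the entropy of $z^Tv$, which is at most $\frac12\log(2\pi e\,z^T\Gamma z)$. The determinant of $M$ is multiplied by $z^TCz$.

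The vector $\xi'=\xi-(z^T\xi)A^{-1}z/(z^TA^{-1}z)$ lies in $U\cap z^\perp$, and $v-\xi'$ is known after the disclosure. So the new covariance is dominated by the conditional second moment of $\xi'$. Since $A^{-1}\preceq2C$,

$$\mathbb E\,\xi'^TA\xi'=\operatorname{tr}(A\Gamma)-\frac{z^T\Gamma z}{z^TA^{-1}z}\le\operatorname{tr}(A\Gamma)-\frac\gamma2 .$$

By (6.5), the expected change of $\Psi$ is at most $\frac12(1+\log\gamma)-\gamma/4$. This is always at most $1$. For type II we have $\gamma>16$, and it is at most $-1$. Hence $\Psi+N-2D$ does not increase in expectation.

*The update.* The expected loss of entropy is the mutual information of $v$ and $y$. Adding $i_t$ to it gives $\mathbb E_\pi\mathcal D$, where $\mathcal D=\mathrm{KL}(\mathcal N(0,S)\|\mathcal N(0,\tilde S))$. Bound the new covariance by the second moment about the old mean. Then (6.5) gives

$$2(\mathbb E\Psi^+-\Psi+i_t)\le\mathbb E\Big[2\mathcal D+\xi^T(M^+-M)\xi-\log\frac{\det M^+}{\det M}\Big].\tag{6.6}$$

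Fix $v$, and define

$$h=\sqrt\tau Pm,\quad\zeta=\sqrt\tau P\xi,\quad\mu=\|h\|^2,\quad\nu=\|\zeta\|^2,\quad b=\tau\operatorname{tr}(PC^\circ),\quad\alpha=\frac1{1+b},$$

$$\omega=\rho\|h+\zeta\|^2-\mu-\nu=2h^T\zeta+(\rho-1)\|h+\zeta\|^2,\qquad\mathcal E=\mu\nu+\tau(\mu+\nu)+\tau^2 .$$

The quantities $\mu,\nu,|\omega|$ are bounded by $K$, and $\omega^2\le K\mathcal E$. Since $\mu\le\tau\|m\|^2$ and $\mathbb E_\pi\nu\le16L\tau r$, we have $\mathbb E_\pi\mathcal E\le K\Delta(1+\|m\|^2)$. It therefore suffices to bound the conditional mean of the bracket in (6.6) by $K\mathcal E$. We treat its three terms in turn.

Let $\psi(x)=x-\log(1+x)$. The formula for the divergence of two Gaussians gives

$$2\mathcal D=\psi\Big(\frac{\nu+\omega}{1+\mu}\Big)+\rho\,\frac{\mu\nu-(h^T\zeta)^2}{1+\mu}\le\psi(\nu)+\frac{\omega\nu}{1+\nu}+K\mathcal E.$$

The inequality is Taylor's theorem at $\nu$. The argument of $\psi$ differs from $\nu$ by $(\omega-\mu\nu)/(1+\mu)$. It is at least $-1+1/(1+\mu)$, so $\psi''$ is bounded on the relevant interval.

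By (6.3), the second term is $\nu-(\zeta^T\bar y)^2/(1+\hat b)$. Convexity gives $1/(1+\hat b)\ge\alpha-\alpha^2(\hat b-b)$. For the untruncated Gaussian $y$,

$$\mathbb E(\zeta^Ty)^2=\nu+\rho(\nu+h^T\zeta)^2\ge\nu(1+\nu+\omega)-\mu\nu,$$

$$\mathbb E\big[(\zeta^Ty)^2(\tau y^TC^\circ y-b)\big]=\tau\,\zeta^TS\zeta\,\operatorname{tr}(C^\circ(S-P))+2\tau\,\zeta^TSC^\circ S\zeta\le K\tau\nu .$$

So the second term has mean at most $\nu-\alpha\nu(1+\nu+\omega)+K\mathcal E$.

Concavity of $\log\det$ gives $\log\det(M+\tau P|_U)-\log\det M\ge b$. The third term is thus at most $\log(1+\hat b)-b$. By Jensen's inequality, its mean is at most $\log(1+b)-b+K\mathcal E$.

With $x=(1+\nu)/(1+b)$, the three bounds add up to

$$\psi(x-1)-(1+b)(x-1)^2+\alpha\omega\,\frac{\nu(b-\nu)}{1+\nu}+K\mathcal E .$$

Since $x\ge\alpha$, we have $\psi(x-1)\le(x-1)^2/(2\min(x,1))\le(1+b)(x-1)^2/2$. The first two terms therefore sum to at most $-\alpha(\nu-b)^2/2$. The third is at most $\alpha(\nu-b)^2/2+\omega^2/2$. The total is at most $K\mathcal E$. ∎

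### 6.3. Counting disclosures

From now on, $n_t$ denotes the number of eigenvalues of $C_t$ above $\ell_0$. For a function $f$, let $\Phi_t=\operatorname{tr}f(C_t)$, with the trace taken on $U_t$.

**Lemma 6.2.** *Let $X_t=\mathbb E[\Phi_t+D_t-\Phi_{t-1}-D_{t-1}\mid\mathcal F_{t-1}]$.*

*(a) If $f(x)=(x-\ell_1)_+^3$, then $X_t\le K\Delta_t(1+\|m_{t-1}\|^2+n_{t-1})$.*

*(b) Fix $K_0$. If $f(x)=e^{q(x-L)}$ with $1\le q\le2\log p$, and $n_{t-1}\le K_0p/q$, then*

$$X_t\le K\Delta_t\big(q^2(\Phi_{t-1}+pe^{-q})+q\|m_{t-1}\|^2\big).$$

*The constants do not depend on $q$ or $J$.*

**Proof.** In both cases $f,f',f''$ are nonnegative, nondecreasing and convex, and $f(L)=1$. A type I disclosure lowers $\Phi$ by at least one. By interlacing, a type II disclosure does not raise it. It remains to consider the update.

Let $\varphi(s)=\operatorname{tr}f(C^\circ+saa^T)$. In an eigenbasis of this matrix, with eigenvalues $\gamma_i$, we have $\varphi''=\sum_{i,j}f'[\gamma_i,\gamma_j]a_i^2a_j^2$. Convexity of $f''$ bounds the divided difference by $(f''(\gamma_i)+f''(\gamma_j))/2$. Thus

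$$\varphi''(s)\le\|a\|^2\frac{d}{ds}\operatorname{tr}f'(C^\circ+saa^T).\tag{6.7}$$

Convexity of $\operatorname{tr}f$ and (6.3) give $\operatorname{tr}f(C)\ge\varphi(0)+\tau\operatorname{tr}(f'(C^\circ)C^\circ PC^\circ)$. Therefore

$$\Phi^+-\Phi\le\big[a^Tf'(C^\circ)a-\tau\operatorname{tr}(f'(C^\circ)C^\circ PC^\circ)\big]+\|a\|^2\big[\operatorname{tr}f'(C^+)-\operatorname{tr}f'(C^\circ)\big].$$

We have $\mathbb E[\bar y\bar y^T\mid\mathcal F_{t-1}]\preceq(1+32L\tau)P+2\tau Pmm^TP$. So the first bracket has mean at most

$$K\tau^2\big(\operatorname{tr}(Pf'(C^\circ))+f'(L)\|m\|^2\big),$$

which is within the claimed bound in both cases.

For the second bracket, split $a=a_-+a_+$ along the eigenspaces of $C^\circ$ with eigenvalues at most $\ell_0$ and above $\ell_0$. Then $2\|a_-\|^2\le4\beta\ell_0^2$ and $aa^T\preceq2a_-a_-^T+2a_+a_+^T$. The last two matrices act on orthogonal invariant subspaces of $C^\circ$. Hence the second bracket is at most

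$$2\|a_-\|^2f''(\ell_1)+\operatorname{tr}f'(C^\circ+2a_+a_+^T)-\operatorname{tr}f'(C^\circ).\tag{6.8}$$

Given $v$, the variables $\|a\|^2$ and $\|a_+\|^2$ are stochastically dominated by $K\tau\chi^2_r$ and $K\tau\chi^2_n$, where $n=n_{t-1}$. Here we used $C^\circ\preceq C$.

In case (a), (6.8) is at most $K\|a_+\|^2$. Cauchy–Schwarz gives $\mathbb E\|a\|^2\|a_+\|^2\le K\Delta n$, as required.

In case (b), $f'=qf$. Applied to $\sqrt2a_+$, inequality (6.7) reads $\varphi''\le2q\|a_+\|^2\varphi'$. So (6.8) is at most

$$2q^2\big(\|a\|^2e^{-q}+a^Tf(C^\circ)a\;e^{2q\|a_+\|^2}\big).$$

Now $\mathbb E\|a\|^4\le K\Delta p$. The $L^3$ norms of $\|a\|^2$ and $a^Tf(C^\circ)a$ are at most $K\tau r$ and $K\tau\Phi$. The $L^3$ norm of $e^{2q\|a_+\|^2}$ is at most $e^{Kq\tau n}\le K$. Hölder's inequality completes the proof. ∎

### 6.4. Impossibility in Theorem 3.2

Take $\ell_0=2$. In this subsection the constants do not depend on $c$ or $q$.

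**Lemma 6.3.** *There is $K_0$, independent of $J$, such that for $1\le q\le1/c$,*

$$\mathbb P\big(\max_tn_t>K_0p/q\big)\le Kq/p .$$

**Proof.** Let $Y_t=\tau\sum_{s\le t}(\bar y_s\bar y_s^T-\mathbb E[\bar y_s\bar y_s^T\mid\mathcal F_{s-1},v])$. By (6.2) and (6.3),

$$M_t\succeq\Big(I-Y_t-\tau\sum_{s\le t}(S_s-P_s)\Big)\Big|_{U_t}.$$

The matrix $\tau\sum_s(S_s-P_s)$ is positive semidefinite, with trace at most $\tau\beta\cdot cp^2/\beta^2=cp$. Counting the eigenvalues above $1/4$ of this matrix and of $Y_t$ gives $n_t\le16\|Y_t\|_F^2+4cp$.

By (6.2) and Gaussian moment bounds, the increment of $\|Y_t\|_F^2$ has conditional mean at most $K\tau^2r_t^2\le K\Delta_tp$. Its conditional variance is at most

$$K(\tau^2\|Y_{t-1}\|_F^2+\tau^4r_t^4)\le K\Delta_t(\|Y_{t-1}\|_F^2+p).$$

Stop when $\|Y_t\|_F^2$ first exceeds a large multiple of $p/q$. Both the total drift and the total variance are then at most $Kp/q$. Doob's inequality bounds the probability of stopping by $Kq/p$. ∎

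Let $\sigma$ be the first $t$ with $n_t>K_0p/q$, or $T$ if there is none. Use the potential of Lemma 6.2(b), for which $\Phi_0\le pe^{-q}$.

*Overlap.* Put $Z_t=1+\Xi_t+2\Phi_t+pe^{-q}$. Lemmas 6.1 and 6.2(b) give

$$\mathbb E[Z_t\mid\mathcal F_{t-1}]\le(1+Kq^2\Delta_t)Z_{t-1}\qquad\text{on }\{t\le\sigma\}.$$

The costs $\Delta_t$ are predictable and sum to at most $c$, so $\mathbb EZ_\sigma\le Ke^{Kq^2c}(1+pe^{-q})$.

Take $q=\kappa/c$, with $\kappa$ small enough that $Kq^2c\le q/2$. In the range of the theorem, $1\le q\le\log p$. From (6.4), Lemma 6.3 and $\|m_T\|^2\le2p$,

$$\mathbb E(u^T\hat u)^2\le Ke^{q/2}(p^{-1}+e^{-q})+Kq/p\le Ke^{-q/2}.$$

This is at most $e^{-q/4}$ when $c_0$ is small, which proves (a).

*Detection.* Take $q=2\log p$ and $c\le\kappa/\log p$. Let $\sigma'$ be the minimum of $\sigma$ and the first step with a disclosure. It is a stopping time for the observations alone. Before any disclosure the posterior is symmetric, so $m_{t-1}=0$ for $t\le\sigma'$.

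Apply the preceding argument to $\Phi_t+D_t+pe^{-q}$, using only Lemma 6.2(b). It gives

$$\mathbb ED_{\sigma'}\le2pe^{-q}e^{Kq^2c}\le2p^{-1+4K\kappa}.$$

This tends to zero for a small $\kappa$ independent of $J$. Since $c\to0$, Lemma 6.1 yields $\mathbb E\,\Xi_{\sigma'}\le\Psi_0+o(1)$. Together with Lemma 6.3, this shows that

$$\mathbb P(\sigma'<T)\le\Psi_0+o(1),\qquad\mathbb E\sum_{t\le\sigma'}i_t\le\Psi_0+o(1).$$

For $t\le\sigma'$, the law $\mathcal N(0,\tilde S_t)$ is that of pure noise. Consider the law of the observations that follows the spiked model up to $\sigma'$ and pure noise afterwards. It is within total variation $\mathbb P(\sigma'<T)$ of the spiked law. Its divergence from the pure noise law is $\mathbb E\sum_{t\le\sigma'}i_t$.

By Pinsker's inequality, the distance in (b) is at most $\Psi_0+\sqrt{\Psi_0}+o(1)$. Finally, $e^{-\Psi_0}$ is the Gaussian probability of $|\rho-1|\le J/\sqrt p$. It tends to one as $p\to\infty$ and then $J\to\infty$. This proves (b). ∎

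### 6.5. Impossibility in Theorems 3.1 and 3.3

We prove the two statements together. For Theorem 3.3, regard the whole strategy as one round, with $R=1$. The two settings differ only in Step 3.

**Step 0: fixing the budgets.** Round the cost of each round up to a positive multiple of a small constant, so that the total stays below $c_R^*$. There are finitely many resulting vectors $(c_1,\dots,c_R)$. For each one, consider the strategy that stops when a round would exceed its allowance. The original output always agrees with the output of one of these strategies. We may thus assume that round $j$ costs at most a fixed $c_j>0$, with $\sum_jc_j<c_R^*$. Pad each round to a deterministic length.

Define $\theta_j=\sqrt{c_j}/w_{j-1}$ and $w_j$ successively, as in Section 3.1. If some first $\theta_j$ were at least one, then (3.1) would give $\sum_{i\le j}c_i\ge c_R^*$. So all $\theta_j<1$.

By continuity we can lower $w_1,\dots,w_R$ slightly, so that $\theta_j=\sqrt{c_j}/w_{j-1}$ still lies in $(0,1)$ and

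$$0<w_j<\delta_j(1-\theta_j),\qquad\text{where}\quad\delta_1=\frac{1-\theta_1}{1+\beta},\quad\delta_j=w_{j-1}(1-\theta_j)\ \ (j\ge2).$$

Take $\ell_0=2/w_R$, use the potential of Lemma 6.2(a), and put $Z=\Xi+2\Phi$. We prove the following by induction on $j$.

> **$(H_j)$** At the end of round $j$, $\mathbb EZ=o(p)$. Moreover, there is a matrix $\tilde M$ on $U$, determined by the observations and disclosures, such that
> $$\tilde M\succeq M,\quad\tilde M\succ w_j,\quad\mathbb E\operatorname{tr}(\tilde M-M)=o(p),\quad\tau\operatorname{tr}\big((\tilde M-w_j)^{-1}-\tilde M^{-1}\big)\le1 .$$

By (6.4), $(H_R)$ implies both theorems.

Before round 1 we have $Z=O(1)$, and we take $\tilde M=M=I$. Now fix a round $j$ and number its steps from 1, so that index 0 refers to its start. Abbreviate

$$w=w_{j-1},\quad\theta=\theta_j,\quad\delta=\delta_j,\quad\chi=\frac{\delta}{\theta w^2},\quad w'=\delta-\chi c_j=\delta(1-\theta)>w_j.$$

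Let $G_0=(\tilde M-\delta)^{-1}$, and note that $\|G_0\|\le K$.

**Step 1: a bound for all projectors.** We claim that every projector $P$ of rank $r$ satisfies

$$\tau\operatorname{tr}P(G_0-C_0)\le1-\frac1{1+\chi\tau r}.\tag{6.9}$$

Since $C_0\succeq\tilde M^{-1}$, it suffices to show $1/H\ge1+1/(\chi\tau r)$ whenever $H=\tau\operatorname{tr}P(G_0-\tilde M^{-1})$ is nonzero.

For $j=1$, we have $1/H=(1-\delta)/(\delta\tau r)=(\theta+\beta\delta)/(\delta\tau r)$. The claim follows from $\tau r\le\beta$.

For $j\ge2$, let $\gamma_i<1/w$ be the eigenvalues of $\tilde M^{-1}$, and let $P_{ii}$ be the diagonal entries of $P$ in the corresponding eigenbasis. Define

$$H(s)=\tau\sum_i\frac{P_{ii}\gamma_i^2}{s-\gamma_i},\qquad s\ge1/w .$$

Then $H=H(1/\delta)$, and $H(1/w)\le1$ by $(H_{j-1})$. By Cauchy–Schwarz,

$$\Big(\frac1{H(s)}\Big)'\ge\frac1{\tau\sum_iP_{ii}\gamma_i^2}\ge\frac{w^2}{\tau r}.$$

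Integrating from $1/w$ to $1/\delta$ proves the claim, because $w^2(1/\delta-1/w)=1/\chi$.

**Step 2: a shifted process.** Let $\Lambda=\Lambda_p\to\infty$ slowly, and put $k_t=1+\chi\tau r_t\le K$. Starting from $G_0$ on $V_0=U_0$, define

$$G_t^\circ=\big(G_{t-1}^{-1}+k_t\tau S_t|_{V_{t-1}}\big)^{-1},\qquad G_t^+=G_t^\circ+k_t\tau\,G_t^\circ\bar y_t\bar y_t^TG_t^\circ .$$

Obtain $V_t$ and $G_t$ by deleting the eigenvectors of $G_t^+$ with eigenvalues above $\Lambda$. This process is adapted to $\mathcal G_t=\mathcal F_t\vee\sigma(v)$. With $B_s=\bar y_s\bar y_s^T-\mathbb E[\bar y_s\bar y_s^T\mid\mathcal G_{s-1}]$, define the martingales

$$W_t^G=\tau\sum_{s\le t}k_sG_s^\circ B_sG_s^\circ,\qquad W_t^C=\tau\sum_{s\le t}C_s^\circ B_sC_s^\circ,\qquad W_t=W_t^G-W_t^C .$$

As in (6.3), $G_{t-1}-G_t^\circ\succeq k_t\tau G_t^\circ S_tG_t^\circ$. So the sum of $G_t$ and all deleted parts is at most $G_0+W_t^G$. Taking traces shows that the expected number of deletions is at most $Kp/\Lambda=o(p)$.

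In the other direction, (6.3) and $S_t\succeq P_t$ show that $C_t$ is at least $C_0+W_t^C$ minus a positive semidefinite matrix of trace at most $K(1+N_t)$. Indeed, each update contributes $K\Delta_t$ to that trace, and each disclosure contributes at most $\|C\|\le K$. Hence every projector $Q$ satisfies

$$\operatorname{tr}Q(G_t-C_t)\le\operatorname{tr}Q(G_0-C_0)+\langle Q,W_t\rangle+K(1+N_t).\tag{6.10}$$

**Step 3: the projectors cannot follow the martingale.** We show that

$$\mathbb E\sum_t\Delta_t|\langle P_t,W_{t-1}\rangle|=o(p),\qquad\mathbb E\max_t|\operatorname{tr}W_t|=o(p).\tag{6.11}$$

Let $Q$ be a projector known at the start of the round. By (6.2), the increments of $\langle Q,W_t\rangle$ have conditional variance at most $K\Lambda^4\Delta_t$. Thus $\mathbb E[\max_t\langle Q,W_t\rangle^2\mid\mathcal G_0]\le K\Lambda^4$. Taking $Q=I$ proves the second bound. In Theorem 3.1 every $P_t$ is known at the start of the round, and the first bound follows as well.

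In Theorem 3.3, let $Q_i$ be a Frobenius-orthonormal basis of $\mathcal A_p$. For symmetric $A$ with $\|A\|\le\Lambda$,

$$\sum_i\|P_tAQ_iAP_t\|_F^2\le\Lambda^4\min(\dim\mathcal A_p,\ r_t^2)\le\Lambda^4r_t\sqrt{\dim\mathcal A_p}.$$

The bound $r_t^2$ is Bessel's inequality, applied to each of the $r_t^2$ entries in a basis of the range of $P_t$. By (6.2) and Doob's inequality,

$$\mathbb E\max_t\sum_i\langle Q_i,W_t\rangle^2\le K\Lambda^4\sqrt{\dim\mathcal A_p}.$$

Since $P_t\in\mathcal A_p$ and $\|P_t\|_F\le\sqrt p$, the first expression in (6.11) is at most $K\Lambda^2\sqrt p\,(\dim\mathcal A_p)^{1/4}$. This is $o(p)$ if $\Lambda$ grows slowly enough.

**Step 4: comparing the two processes.** Put

$$\alpha_t=\frac1{1+\tau\bar y_t^TC_t^\circ\bar y_t},\qquad\alpha_t'=\frac1{k_t^{-1}+\tau\bar y_t^TG_t^\circ\bar y_t}.$$

On $U_t\cap V_t$, the Sherman–Morrison formula gives the following identities of quadratic forms:

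$$M_t=M_0+\tau\sum_{s\le t}(P_s-\alpha_s\bar y_s\bar y_s^T),\qquad G_t^{-1}=\tilde M-\delta+\tau\sum_{s\le t}(k_sS_s-\alpha_s'\bar y_s\bar y_s^T).$$

Since $\tau\sum_s(k_s-1)P_s\preceq\chi c_j$, subtraction gives

$$M_t\succeq w'+G_t^{-1}-E_t\qquad\text{on }U_t\cap V_t,\tag{6.12}$$

where

$$E_t=\tilde M-M_0+\tau\sum_{s\le t}\big[k_s(S_s-P_s)+(\alpha_s-\alpha_s')_+\,\bar y_s\bar y_s^T\big]\succeq0 .$$

We bound the trace of $E_t$. First,

$$\mathbb E[\tau\operatorname{tr}(S_t-P_t)\mid\mathcal F_{t-1}]\le K\Delta_t(1+\|m_{t-1}\|^2).$$

Next, $\alpha_t\alpha_t'\le K$, so

$$(\alpha_t-\alpha_t')_+\le K\big(\tau\bar y_t^T(G_t^\circ-C_t^\circ)\bar y_t-1+k_t^{-1}\big)_+ .$$

Given $\mathcal G_{t-1}$, the form $y_t^T(G_t^\circ-C_t^\circ)y_t$ is within $K\Lambda\sqrt p$ of $\operatorname{tr}P_t(G_t^\circ-C_t^\circ)$ in $L^2$. By (6.3), this trace is at most $\operatorname{tr}P_t(G_{t-1}-C_{t-1})+K$. Now apply (6.10) with $Q=P_t$. By (6.9), the contribution of $G_0-C_0$ is cancelled by $-1+k_t^{-1}$. What remains is

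$$\mathbb E\big[\tau(\alpha_t-\alpha_t')_+\|\bar y_t\|^2\mid\mathcal G_{t-1}\big]\le K\Delta_t\big(\Lambda\sqrt p+|\langle P_t,W_{t-1}\rangle|+N_{t-1}\big).$$

Using (6.11), we conclude that, uniformly over $\mathcal F$-stopping times $\sigma$ in the round,

$$\mathbb E\operatorname{tr}E_\sigma\le o(p)+K\,\mathbb E\sum_{t\le\sigma}\Delta_tZ_{t-1}.\tag{6.13}$$

The constant $K$ here does not depend on $\Lambda$.

**Step 5: closing the estimates.** We have $1/\ell_0\le w'/2$. By (6.12), $n_t$ is at most the number of deletions plus $2\operatorname{tr}E_t/w'$. Combining this with (6.13) and Lemmas 6.1 and 6.2(a) gives

$$\mathbb E(Z_\sigma+n_\sigma)\le o(p)+K\,\mathbb E\sum_{t\le\sigma}\Delta_t(Z_{t-1}+n_{t-1}).$$

Let $\sigma(s)$ be the last step at which the cost spent in this round is at most $s$. It is a stopping time because the costs are predictable. The function $g(s)=\mathbb E(Z_{\sigma(s)}+n_{\sigma(s)})$ is bounded by $Kp$, by the same two lemmas, and satisfies

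$$g(s)\le o(p)+K\int_0^sg(s')\,ds'.$$

Gronwall's inequality gives $g=o(p)$ uniformly on $[0,c_j]$. At the end of the round we therefore have $\mathbb EZ=o(p)$ and, by (6.13), $\mathbb E\operatorname{tr}E=o(p)$.

It remains to construct the next matrix $\tilde M$. All unindexed quantities now refer to the end of the round. Let $w_+=(w_j+w')/2$. Intersect $U\cap V$ with the spectral subspace of $E$ for eigenvalues at most $w'-w_+$, and call the result $V'$. Its codimension $d'$ in $U$ has mean $o(p)$, and (6.12) gives $M\succeq w_++G^{-1}$ on $V'$.

By the Courant–Fischer theorem, the $\dim V'$ largest eigenvalues of $M$ dominate those of $w_++G^{-1}|_{V'}$. Also $\operatorname{tr}\big((G^{-1}|_{V'})^{-1}\big)\le\operatorname{tr}G$. Define $\tilde M$ by raising every eigenvalue of $M$ below $w_+$ to $w_+$. At most $d'$ eigenvalues change, so $\mathbb E\operatorname{tr}(\tilde M-M)=o(p)$. Moreover,

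$$\tau\operatorname{tr}\big((\tilde M-w_j)^{-1}-\tilde M^{-1}\big)\le\tau\operatorname{tr}(G-C)+K\tau d'\le1-\frac1{1+\chi\beta}+o_{\mathbb P}(1).$$

The last inequality uses (6.9) and (6.10) for the identity projector, together with (6.11).

The left side thus exceeds one with probability $o(1)$. On that event, raise the eigenvalues of $M$ to at least $w_j+\beta$ instead. This makes the left side at most one and adds $o(p)$ to $\mathbb E\operatorname{tr}(\tilde M-M)$. Hence $(H_j)$ holds, which completes the proofs of Theorems 3.1 and 3.3. ∎
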